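# ABSOLUTE REGULARITY OF DETERMINANTAL POINT PROCESSES IN TERMS OF THEIR PRODUCT DENSITIES

Claude

*Autonomous unpublished manuscript*

We prove that, for a determinantal point process with Hermitian kernel $K$, the absolute regularity ($\beta$-mixing) coefficient between two disjoint sets $A$ and $B$ is at most $200\int_A\int_B|K|^2$. The sets may be unbounded, and $K$ may be a projection. Hence a stationary process of this kind in $\mathbb R^d$ satisfies the mixing condition of Heinrich and Liebscher whenever its pair correlation function obeys $\int\|z\|^d|g(z)-1|\,dz<\infty$. For kernels on a countable set with spectrum bounded away from 0 and 1, we determine the coefficient up to constant factors. In particular, the stationary determinantal process on $\mathbb Z$ with a symbol $f$ bounded away from 0 and 1 is absolutely regular if and only if $\sum|n||\hat f(n)|^4<\infty$. The results are applied to kernel estimators of the pair correlation function.

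*Keywords:* Determinantal point process; permanental point process; product density; absolute regularity; weak Bernoulli property; kernel-type estimator

*AMS subject classifications:* Primary: 60G55; Secondary: 60G10, 62G20

## 1. INTRODUCTION

Inference from one large point pattern requires distant parts of the pattern to be nearly independent. Absolute regularity is a particularly useful form of this requirement. It allows separated blocks to be replaced by independent ones, at a cost that does not depend on the statistic under study. However, it concerns the whole distribution of the process, whereas the statistician usually models and estimates only second-order characteristics. We show that for determinantal processes these characteristics suffice to control it.

Let $\mathbb X$ be $\mathbb R^d$ with Lebesgue measure, or a countable set with counting measure, in which case "bounded" means "finite". For a point process $\Psi$ on $\mathbb X$ and disjoint Borel sets $A,B$, let $\mu$ be the joint law of the restrictions of $\Psi$ to $A$ and $B$, and let $\nu$ be the product of its two marginals. The absolute regularity coefficient is
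$$\beta(A,B)=\sup_F|\mu(F)-\nu(F)|.$$
For a stationary process in $\mathbb R^d$ we write $\lambda>0$ for the intensity, $\varrho$ for the reduced second-order product density, and $g=\varrho/\lambda$ for the pair correlation function. Put $E_s=[-s,s]^d$. We use the condition of Heinrich and Liebscher [8] in the following form; see also [9].

**Condition $\beta$.** There is a non-increasing function $\beta_\Psi$ with limit zero such that
$$\beta(E_s,E_{s+t}^c)\le\max\{1,s/t\}^{d-1}\beta_\Psi(t),\qquad s,t\ge1 .$$

Under this condition, almost sure uniform rates for kernel estimators of $\varrho$ and $g$ were obtained in [8]. The examples given there include cluster processes, dependent thinnings, Voronoi vertices and Gibbs processes in the Dobrushin regime. Since then, determinantal processes have become a standard model for repulsive patterns [10]. We treat them together with their attractive counterparts.

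**Condition $\mathcal H(\alpha)$.** Here $\alpha=\pm1/m$ for some $m\in\mathbb N$. There is a bounded, Hermitian, locally trace class operator $K\ge0$ on $L^2(\mathbb X)$, with $K\le mI$ if $\alpha<0$, such that
$$\mathbb E e^{-\Psi(\varphi)}=\det\Big(I+\alpha\sqrt{1-e^{-\varphi}}\,K\sqrt{1-e^{-\varphi}}\Big)^{-1/\alpha}$$
for all $\varphi\ge0$ of bounded support.

For existence see [17], [19]. The process is *determinantal* if $\alpha=-1$ and *permanental* if $\alpha=1$. For bounded disjoint sets, $\operatorname{Cov}(\Psi(A),\Psi(B))=\alpha\int_A\int_B|K|^2$. In the stationary case,
$$\lambda\,(\varrho(y-x)-\lambda)=\alpha|K(x,y)|^2. \tag{1.1}$$

Brillinger mixing of these processes was studied by Biscio and Lavancier [2] and by Heinrich [7]. Poinas, Delyon and Lavancier [15] used negative association to bound the *strong* mixing coefficient of a determinantal process by the absolute covariance of the counts. That coefficient involves only product events $F$ and does not control total variation. The closest result on $\beta(A,B)$ is due to Poinas [14]. His bound grows exponentially with the volumes of $A$ and $B$, so it gives nothing for the unbounded set in Condition $\beta$.

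On the lattice, Lyons and Steif [13] proved that the stationary determinantal process with any symbol $f$ is isomorphic to a Bernoulli shift. They left open for which $f$ the process on $\mathbb Z$ is weak Bernoulli, that is, absolutely regular. For $f$ bounded away from 0 and 1, the condition $\sum|n||\hat f(n)|^2<\infty$ is known to be sufficient, and it characterizes the stronger property of $\psi$-mixing; see [18], [5].

Our main goal is to bound $\beta(A,B)$ by an absolute constant times $|\operatorname{Cov}(\Psi(A),\Psi(B))|$. Our second goal is the exact order of $\beta(A,B)$ for discrete kernels with spectrum away from 0 and 1. This answers the question of Lyons and Steif for such kernels.

The paper is organized as follows. Section 2 states the inequalities and their consequences for Condition $\beta$. Section 3 treats kernel estimators and stationary lattice processes. Section 4 contains the perturbation inequalities on which the main proof rests. Sections 5 and 6 prove the results of Sections 2 and 3.

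## 2. RESULTS

**Theorem 2.1.** *Let $\Psi$ satisfy Condition $\mathcal H(\alpha)$. Then, for any disjoint Borel sets $A,B$,*
$$\beta(A,B)\le200\,|\alpha|\int_A\int_B|K(x,y)|^2\,dy\,dx. \tag{2.1}$$
*If $\alpha>0$, the constant 200 can be replaced by 2.*

**Corollary 2.1.** *Under Condition $\mathcal H(\alpha)$, let $A_1,\dots,A_n$ be disjoint bounded Borel sets. The restrictions of $\Psi$ to these sets can be coupled with independent processes having the same marginal laws, so that all $n$ pairs coincide outside an event of probability at most*
$$200\sum_{i<j}|\operatorname{Cov}(\Psi(A_i),\Psi(A_j))|.$$

There is also a lower bound in terms of second-order characteristics.

**Theorem 2.2.** *Let $\Psi$ satisfy Condition $\mathcal H(-1)$ with a continuous kernel such that $K(x,x)\le\lambda$ for all $x$. Then, for any disjoint Borel sets $A,B$,*
$$\beta(A,B)\ge\frac1{48}\min\Big\{1,\ \lambda^{-2}\int_A\int_B|K(x,y)|^4\,dy\,dx\Big\}.$$

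In the next theorem the process is stationary, but its kernel need not be translation invariant.

**Theorem 2.3.** *Let $\Psi$ be a stationary process in $\mathbb R^d$ satisfying Condition $\mathcal H(\alpha)$. If $\int\|z\|^d|\varrho(z)-\lambda|\,dz<\infty$, then Condition $\beta$ holds with*
$$\beta_\Psi(t)=100\,d\,2^d\lambda\int_{\|z\|>t}\|z\|^d\,|\varrho(z)-\lambda|\,dz. \tag{2.2}$$
*If $\alpha=-1$ and the kernel is continuous, the following equivalences hold.*

*Case (i): Condition $\beta$ holds with $\beta_\Psi(t)=O(t^{-q})$ for all $q>0$ if and only if $\int\|z\|^q|\varrho(z)-\lambda|\,dz<\infty$ for all $q>0$.*

*Case (ii): Let $b>0$. Condition $\beta$ holds with $\beta_\Psi(t)=O(e^{-at^b})$ for some $a>0$ if and only if $\int e^{a\|z\|^b}|\varrho(z)-\lambda|\,dz<\infty$ for some $a>0$.*

*Case (iii): Condition $\beta$ holds with $\beta_\Psi(t_0)=0$ for some $t_0$ if and only if $\varrho-\lambda$ has bounded support.*

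**Examples.** For the Gaussian, Whittle–Matérn and Cauchy models of [10], (2.2) gives the rates $O(e^{-at^2})$, $O(e^{-at})$ and $O(t^{-4\eta})$ respectively. Here the Cauchy kernel is proportional to $(1+\|z/r\|^2)^{-\eta-d/2}$. These rates hold at every admissible intensity, including the maximal one. The Ginibre process has $g(z)=1-e^{-\|z\|^2}$ and therefore $\beta_\Psi(t)=O(t^2e^{-t^2})$. This is so although its number of points in a disc is determined by the configuration outside the disc [6].

For discrete kernels with spectrum away from 0 and 1, the fourth power of the kernel gives the exact order.

**Theorem 2.4.** *Let $\mathbb X$ be countable and let $\Psi$ satisfy Condition $\mathcal H(-1)$ with $\tau I\le K\le(1-\tau)I$, where $0<\tau\le1/2$. For disjoint sets $A,B$ put*
$$\sigma^2=\sum_{a\in A}\sum_{b\in B}|K(a,b)|^4 .$$
*There are positive constants $c_1,c_2$, depending only on $\tau$, such that*
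$$c_1\min\{1,\sigma\}\le\beta(A,B)\le c_2\min\{1,\sigma\}.$$

**Remark 1.** Take $n$ independent pairs of sites $(a_i,b_i)$. Each pair carries exactly one point, which lies at $a_i$ with probability $\varepsilon$. This process is determinantal. For $A=\{a_i\}$ and $B=\{b_i\}$ we have $\kappa:=\sum_A\sum_B|K|^2=n\varepsilon(1-\varepsilon)$ and
$$\beta(A,B)=1-(1-2\kappa/n)^n\ge1-e^{-2\kappa}.$$
So the linear dependence in (2.1) is optimal. Since $\sigma^2=\kappa^2/n$, the spectral assumption in Theorem 2.4 cannot be dropped.

**Remark 2.** For a given polynomial decay of $\varrho-\lambda$ in $\mathbb R^d$, Theorems 2.1 and 2.2 give different exponents. We do not determine the exact exponent in that situation.

## 3. KERNEL ESTIMATORS AND STATIONARY LATTICE PROCESSES

Let $\Psi$ be motion-invariant, so that $g$ is a function of $r=\|z\|$. Let $\omega_d$ be the volume of the unit ball. The estimator of $\lambda^2g(r)$ studied in [8] is
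$$\hat g_n(r)=\frac1{d\omega_dr^{d-1}n^db_n}\sum_{x\ne y\in\Psi}\mathbf 1_{[0,n]^d}(x)\,k\Big(\frac{\|y-x\|-r}{b_n}\Big).$$
Fix $p\in\mathbb N$. We assume that $k$ is Lipschitz continuous, has compact support and integral 1, and has vanishing moments of orders $1,\dots,p-1$.

**Theorem 3.1.** *Let $\Psi$ be motion-invariant and satisfy Condition $\mathcal H(\alpha)$ with a continuous kernel. Suppose that $g^{(p-1)}$ is Lipschitz continuous on a neighbourhood of $[r_1,r_2]\subset(0,\infty)$, and that*
$$\int_0^\infty r^{2d-1+q}|g(r)-1|\,dr<\infty\quad\text{for some }q>\max\{2d,\ d+2+(d+1)/p\}.$$
*Then, with $b_n=(n^{-d}\ln n)^{1/(2p+1)}$,*
$$\sup_{r_1\le r\le r_2}|\hat g_n(r)-\lambda^2g(r)|=O\big((n^{-d}\ln n)^{p/(2p+1)}\big)\quad\text{almost surely.}$$

Next let $f$ be a measurable function from the $d$-dimensional torus to $[0,1]$, with Fourier coefficients $\hat f$. Let $\Psi_f$ be the determinantal process on $\mathbb Z^d$ with kernel $\hat f(x-y)$. For $d=1$ and $t\in\mathbb N$, put $\beta_f(t)=\beta((-\infty,0],[t,\infty))$. The process is *absolutely regular* if $\beta_f(t)\to0$.

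**Theorem 3.2.** *Suppose that $\tau\le f\le1-\tau$ for some $\tau>0$.*

*(a) Let $d=1$. Up to factors depending only on $\tau$,*
$$\beta_f(t)\asymp\min\Big\{1,\Big(\sum_{n\ge t}(n-t+1)|\hat f(n)|^4\Big)^{1/2}\Big\}.$$
*In particular, $\Psi_f$ is absolutely regular if and only if $\sum|n||\hat f(n)|^4<\infty$.*

*(b) Let $d\ge2$. Then $\Psi_f$ satisfies Condition $\beta$ if and only if $t^d\sum_{z\notin E_t}|\hat f(z)|^4\to0$ as $t\to\infty$.*

*For $d=1$ and arbitrary $0\le f\le1$, the condition $\sum|n||\hat f(n)|^2<\infty$ is sufficient for absolute regularity, and $\sum|n||\hat f(n)|^4<\infty$ is necessary.*

For example, let $f$ equal $2/3$ on one half of the circle and $1/3$ on the other. Then $\sum|n||\hat f(n)|^2=\infty$, and yet $\Psi_f$ is absolutely regular with $\beta_f(t)\asymp1/t$.

## 4. PERTURBATION INEQUALITIES FOR FINITE DETERMINANTAL DISTRIBUTIONS

In this section $\mathbb X$ is finite. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms of matrices, and $|\cdot|_1$ for the $\ell^1$ norm of functions. For any complex matrix $K$ and $x\subset\mathbb X$, put
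$$p_K(x)=(-1)^{|\mathbb X\setminus x|}\det(K-Q_x),$$
where $Q_x$ is the coordinate projection onto $\mathbb X\setminus x$. Multilinearity of the determinant gives $\sum_xp_K(x)=1$. If $0\le K\le I$, then $p_K$ is the law of the determinantal process with kernel $K$.

Suppose now that $0<K<I$. Then $p_K(x)$ is proportional to the principal minor of $K(I-K)^{-1}$ indexed by $x$, and so is positive. Define the Hermitian matrix
$$G_x=(K-Q_x)^{-1}.$$
The derivative of $p_K(x)$ in the direction $H$ is $p_K(x)\operatorname{tr}(G_xH)$. When $x$ is drawn from $p_K$, we call $G=G_x$ the *score* of $K$.

If $\mathbb X$ is the disjoint union of $A$ and $B$ and $K=\begin{pmatrix}K_A&R\\R^*&K_B\end{pmatrix}$, Schur's formula gives
$$p_K(x\cup y)=p_{K_A}(x)\,p_{K_B-R^*G_xR}(y),\qquad x\subset A,\ y\subset B, \tag{4.1}$$
where $G_x$ is formed from $K_A$.

**Lemma 4.1.** *Let $G$ be the score of $K$, and let $\Delta=(K-K^2)^{1/2}$. Then, for every matrix $H$,*
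$$\mathbb EG=0,\qquad \mathbb E|\operatorname{tr}(GH)|^2=\mathbb E\operatorname{tr}(GHGH^*). \tag{4.2}$$
*Moreover, $\Pi=K+\Delta G\Delta$ is an orthogonal projection, and*
$$-(I-K)^{-1}\le G\le K^{-1}. \tag{4.3}$$

*Proof.* Differentiating $\sum_xp_{K+sH+tH^*}(x)=1$ at the origin, first in $s$ and then also in $t$, gives (4.2).

The matrix $K-G^{-1}=Q_x$ is idempotent. Multiplying the identity $Q_x^2=Q_x$ by $G$ on both sides gives
$$G\Delta^2G=I+G-GK-KG.$$
Since $\Delta$ commutes with $K$,
$$\Pi^2=K^2+\Delta(KG+GK+G\Delta^2G)\Delta=K^2+\Delta(I+G)\Delta=\Pi .$$
As $\Pi$ is Hermitian, $0\le\Pi\le I$. This is equivalent to (4.3). □

Let $P_-$ and $P_+$ be the spectral projections of $K$ for $(0,1/2]$ and $(1/2,1)$. On each of these two subspaces, one side of (4.3) is bounded uniformly in $K$. This is enough for the following estimates.

**Lemma 4.2.** *For all matrices $H,R$ of compatible sizes, and all Hermitian $M$,*
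$$\mathbb E|\operatorname{tr}(GP_+HP_-)|^2\le4\|P_+HP_-\|_2^2, \tag{4.4}$$
$$\mathbb E\|RGR^*\|_2\le6\|R\|_2^2, \tag{4.5}$$
$$\mathbb E|\operatorname{tr}(GM)|\le6\|M\|_1. \tag{4.6}$$

*Proof.* Put $G_\pm=P_\pm GP_\pm$. By (4.3), the matrices $2P_+-G_+$ and $2P_-+G_-$ are non-negative. We may assume that $H=P_+HP_-$. Then (4.2) gives
$$0\le\mathbb E\operatorname{tr}\big((2P_+-G_+)H(2P_-+G_-)H^*\big)=4\|H\|_2^2-\mathbb E|\operatorname{tr}(GH)|^2,$$
which is (4.4).

The matrix $RG_-R^*$ is the difference of $R(2P_-+G_-)R^*$ and $2RP_-R^*$. Both are non-negative with expected trace $2\|RP_-\|_2^2$. Treating $G_+$ in the same way, we get
$$\mathbb E\|R(G_-+G_+)R^*\|_1\le4\|R\|_2^2.$$
If $r_j$ are the rows of $R$, the $(j,k)$ entry of $RP_-GP_+R^*$ is $\operatorname{tr}(GP_+r_k^*r_jP_-)$. Summing (4.4) over the entries gives
$$\mathbb E\|RP_-GP_+R^*\|_2^2\le4\|RP_-\|_2^2\|RP_+\|_2^2\le\|R\|_2^4 .$$
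The adjoint matrix obeys the same bound. Since $\|\cdot\|_2\le\|\cdot\|_1$, (4.5) follows.

Finally, (4.5) for a single row reads $\mathbb E|u^*Gu|\le6\|u\|^2$. The spectral decomposition of $M$ now gives (4.6). □

The next lemma controls the error made in linearizing $K\mapsto p_K$. Its proof uses the dilation of a kernel to a projection, familiar from the work of Powers and Størmer [16].

**Lemma 4.3.** *Let $0<L_0<I$ and $0\le L_1\le I$, and let $G$ be the score of $L_0$. Put*
$$\delta^2=\|L_1^{1/2}-L_0^{1/2}\|_2^2+\|(I-L_1)^{1/2}-(I-L_0)^{1/2}\|_2^2 .$$
*Then*
$$|p_{L_1}-p_{L_0}|_1\le\mathbb E|\operatorname{tr}(G(L_1-L_0))|+19\,\delta^2 .$$

*Proof.* Let $n=|\mathbb X|$. For $j=0,1$, let $V_j$ be the $2n\times n$ isometry obtained by stacking $L_j^{1/2}$ on $(I-L_j)^{1/2}$. The projection $V_jV_j^*$ has upper left block $L_j$.

Let $\cos\theta_i$, with $\theta_i\in[0,\pi/2]$, be the singular values of $V_0^*V_1$, and put $\Theta=\sum\theta_i^2$. Then
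$$\delta^2=2n-2\operatorname{Re}\operatorname{tr}V_0^*V_1\ge\sum_i(2-2\cos\theta_i)\ge8\Theta/\pi^2 .$$
The singular value decomposition provides orthonormal bases $(e_i)$ and $(\cos\theta_i\,e_i+\sin\theta_i\,f_i)$ of the ranges of $V_0$ and $V_1$. The vectors $f_i$ with $\theta_i>0$ are orthonormal and orthogonal to every $e_j$. For $0\le s\le1$ define
$$v_i=\cos(s\theta_i)e_i+\sin(s\theta_i)f_i,\qquad T_s=\sum_iv_iv_i^*,\qquad\psi=v_1\wedge\dots\wedge v_n .$$
Let $L_s$ be the upper left block of $T_s$. The determinantal process with kernel $T_s$ gives each $n$-element set $x$ the probability $|\psi_x|^2$. Its restriction to the first $n$ sites has law $p_{L_s}$.

The derivatives $\dot v_i$ are orthogonal to each other and to every $v_j$. They have lengths $\theta_i$, and $\ddot v_i=-\theta_i^2v_i$. Hence
$$\|\dot\psi\|^2=\Theta,\qquad\|\ddot\psi\|^2=\Theta^2+4\sum_{i<j}\theta_i^2\theta_j^2\le3\Theta^2,\qquad\|\ddot T_s\|_1\le4\Theta .$$
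It follows that $|\partial_s^2p_{L_s}|_1\le2\|\ddot\psi\|+2\|\dot\psi\|^2\le6\Theta$ and $\|\ddot L_s\|_1\le4\Theta$. Taylor's formula yields
$$|p_{L_1}-p_{L_0}|_1\le\mathbb E|\operatorname{tr}(G\dot L_0)|+3\Theta,\qquad\|L_1-L_0-\dot L_0\|_1\le2\Theta .$$
By (4.6), replacing $\dot L_0$ with $L_1-L_0$ costs at most $12\Theta$. The lemma follows because $15\pi^2/8<19$. □

## 5. PROOFS OF THE RESULTS OF SECTION 2

### 5.1. Proof of Theorem 2.1

*Reduction to matrices.* A process with $\alpha=\pm1/m$ is the sum of $m$ independent processes with $\alpha=\pm1$ and kernel $K/m$. Total variation is subadditive over product measures, so it suffices to treat $\alpha=\pm1$.

We pass to finite sets by the usual transference argument; compare [12]. Let $D_1,\dots,D_l$ be disjoint bounded Borel sets, each contained in $A$ or in $B$. Then $\beta(A,B)$ is the supremum, over all such families, of the coefficient between the vectors $(\Psi(D_i))_{D_i\subset A}$ and $(\Psi(D_i))_{D_i\subset B}$. If $K_D$ is the compression of $K$ to $\bigcup D_i$, the joint generating function of the counts is
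$$\det\Big(I+\alpha\sum_i(1-z_i)\mathbf 1_{D_i}K_D\Big)^{-1/\alpha}.$$

Choose an orthonormal basis of each $L^2(D_i)$, and compress $K_D$ to the first $N$ vectors of each basis. This gives a matrix kernel on a finite set divided into $l$ blocks. Its block counts have a generating function of the same form. The compressions converge to $K_D$ in trace norm, so the block counts converge in law. Being discrete, they also converge in total variation. Compression does not increase the Hilbert–Schmidt norm of the part of $K$ linking $A$ to $B$.

We may therefore assume that $\mathbb X=A\cup B$ is finite, with blocks $K_A,K_B,R$ as in (4.1). Put $\kappa=\|R\|_2^2$.

*The case $\alpha=-1$.* By continuity we may assume that $0<K<I$. Let $G,\Delta,\Pi,P_\pm$ be the objects of Section 4 for the kernel $K_A$, and put $Z=\Delta^{-1}R$. For any orthogonal projection $T$ on $\mathbb C^A$ define
$$L(T)=K_B-Z^*(T-K_A)Z .$$
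By (4.1) and Lemma 4.1, the conditional law on $B$, given the configuration on $A$, is $p_{L(\Pi)}$. We compare it with the non-random law $p_{L(P_+)}$. Since $p_{K_B}=\mathbb Ep_{L(\Pi)}$, the triangle inequality gives
$$\beta(A,B)=\tfrac12\mathbb E|p_{L(\Pi)}-p_{K_B}|_1\le\mathbb E|p_{L(\Pi)}-p_{L(P_+)}|_1. \tag{5.1}$$

The matrices
$$L(I)=K_B-R^*K_A^{-1}R,\qquad I-L(0)=I-K_B-R^*(I-K_A)^{-1}R$$
are Schur complements of $K$ and $I-K$, and so are positive definite. Moreover,
$$L(T)=L(I)+Z^*(I-T)Z,\qquad I-L(T)=I-L(0)+Z^*TZ. \tag{5.2}$$
Thus $0<L(T)<I$, and Lemma 4.3 applies with $L_0=L(P_+)$ and $L_1=L(\Pi)$. We estimate its two terms in turn.

From $\mathbb E\Pi=K_A$ and $\min\{u,1-u\}\le2u(1-u)$ for $0\le u\le1$, we get
$$\mathbb E(\Pi-P_+)^2=K_AP_-+(I-K_A)P_+\le2\Delta^2 .$$
Consequently
$$\mathbb E\|(\Pi-P_+)Z\|_2^2=\operatorname{tr}\,Z^*\big(K_AP_-+(I-K_A)P_+\big)Z\le2\kappa. \tag{5.3}$$

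The Araki–Yamagami inequality [1] states that, for matrices $Y_0,Y_1$ of equal size,
$$\|(Y_1^*Y_1)^{1/2}-(Y_0^*Y_0)^{1/2}\|_2^2\le2\|Y_1-Y_0\|_2^2 .$$
Because $T$ is a projection, (5.2) shows that $L(T)=Y^*Y$, where $Y$ is $L(I)^{1/2}$ stacked on $(I-T)Z$. Likewise $I-L(T)=Y^*Y$, where $Y$ is $(I-L(0))^{1/2}$ stacked on $TZ$. Hence $\delta^2\le4\|(\Pi-P_+)Z\|_2^2$, and
$$\mathbb E\delta^2\le8\kappa. \tag{5.4}$$

For the linear term, let $G'$ be the score of $L_0$. Since $L_0$ is non-random, we may take $G'$ independent of $G$. Using $P_-\Pi P_+=\Delta P_-GP_+\Delta$, write
$$L_0-L_1=M+N+N^*,$$
$$M=Z^*P_-\Pi P_-Z-Z^*P_+(I-\Pi)P_+Z,\qquad N=R^*P_-GP_+R .$$
The matrix $M$ is a difference of two non-negative matrices, whose expected traces add up to the trace in (5.3). By (4.6),
$$\mathbb E|\operatorname{tr}(G'M)|\le6\,\mathbb E\|M\|_1\le12\kappa .$$
For $N$ we integrate in the opposite order: first over $G$, using (4.4), and then over $G'$, using (4.5). This gives
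$$\mathbb E|\operatorname{tr}(G'N)|=\mathbb E|\operatorname{tr}(GP_+RG'R^*P_-)|\le2\,\mathbb E\|RG'R^*\|_2\le12\kappa .$$
The term with $N^*$ has the same modulus. Together with (5.1), (5.4) and Lemma 4.3, we obtain
$$\beta(A,B)\le36\kappa+19\cdot8\kappa\le200\kappa .$$

*The case $\alpha=1$.* Put $L=K(I+K)^{-1}$. The generating function of the process is $\det(I-L)/\det(I-\operatorname{diag}(z)L)$. By MacMahon's master theorem, a vector $x$ of multiplicities has probability $\det(I-L)\operatorname{per}L[x]/x!$, where $L[x]$ repeats rows and columns according to $x$. Let $\pi_A,\pi_B$ be the probability laws defined in the same way from the diagonal blocks $L_A,L_B$.

Lieb's inequality [11] states that the permanent of a non-negative definite matrix with two diagonal blocks is at least the product of the permanents of these blocks. Thus $\mu\ge\gamma\,\pi_A\otimes\pi_B$, where
$$\gamma=\frac{\det(I-L)}{\det(I-L_A)\det(I-L_B)}=\frac{\det(I+K)}{\det(I+K_A)\det(I+K_B)}=\det(I-W^*W)$$
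and $W=(I+K_A)^{-1/2}R(I+K_B)^{-1/2}$. The middle equality is Jacobi's identity for minors of an inverse. The matrix $W$ is a contraction, so $1\ge\gamma\ge1-\|W\|_2^2\ge1-\kappa$. Both $\mu$ and $\nu$ dominate $\gamma^2\pi_A\otimes\pi_B$. Therefore $\beta(A,B)\le1-\gamma^2\le2\kappa$. □

### 5.2. Proof of Corollary 2.1

By the triangle inequality, the total variation distance between the joint law and the product law is at most $\sum_j\beta(A_1\cup\dots\cup A_{j-1},A_j)$. Apply (2.1) and take a maximal coupling. □

### 5.3. Proof of Theorem 2.2

By monotonicity we may assume that $A$ and $B$ are bounded. Continuity and $0\le K^2\le K$ imply
$$|K(x,y)|\le\lambda,\qquad\int|K(x,y)|^2\,dy\le\lambda .$$
Put $w=|K|^2\mathbf 1_{A\times B}$ and $\sigma^2=\iint w^2$. With $\bar\Psi=\Psi-\mathbb E\Psi$, define
$$Y=\iint w(a,b)\,\bar\Psi(da)\bar\Psi(db).$$
Then $\mathbb E_\mu Y=-\sigma^2$ and $\mathbb E_\nu Y=0$.

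The covariance operator of $\Psi$ is multiplication by $K(x,x)$ minus the integral operator with kernel $|K|^2$. Its norm is at most $2\lambda$ by Schur's test. Hence $\mathbb E_\nu Y^2\le4\lambda^2\sigma^2$.

To bound $\mathbb E_\mu Y^2$, expand it in cumulants, with variables $a,a'\in A$ and $b,b'\in B$. One of the three pairings gives $\sigma^4$. Each of the other two is at most $4\lambda^2\sigma^2$ in modulus.

The factorial cumulant densities are signed sums of cyclic products of $K$; see [19]. In the fourth cumulant measure only the identifications $a=a'$ and $b=b'$ can occur. So this term consists of six 4-cycles, four 3-cycles and one 2-cycle, each integrated against $w(a,b)w(a',b')$. Each of these eleven integrals has modulus at most $\lambda^2\sigma^2$, for the following reasons.

* Four of the 4-cycles contain the edges $ab$ and $a'b'$. Each is the trace of a product of two contractions and two operators with Hilbert–Schmidt norm $(\iint w^2|K|^2)^{1/2}\le\lambda\sigma$.
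* For the other two, apply the Cauchy–Schwarz inequality to $w(a,b)|K(a,a')K(b,b')|$ and $w(a',b')|K(a',b)K(b',a)|$.
* For a 3-cycle with $a=a'$, use $|K(b,b')|\le\lambda$ and apply the Cauchy–Schwarz inequality to $w(a,b)|K(a,b')|$ and $w(a,b')|K(a,b)|$. The case $b=b'$ is symmetric.
* The 2-cycle has modulus $\iint w^2|K|^2$.

Thus $\mathbb E_\mu Y^2\le\sigma^4+19\lambda^2\sigma^2$. By the Cauchy–Schwarz inequality for the measure $|\mu-\nu|$,
$$\sigma^4=(\mathbb E_\mu Y-\mathbb E_\nu Y)^2\le2\beta(A,B)\,(\sigma^4+23\lambda^2\sigma^2).$$
This implies the assertion. □

### 5.4. Proof of Theorem 2.3

The set $\{x\in E_s:x+z\notin E_{s+t}\}$ is empty if $\|z\|\le t$. In all cases its volume is at most $d(2s)^{d-1}\|z\|$. For $\|z\|>t$ we have
$$s^{d-1}\|z\|\le\max\{1,s/t\}^{d-1}\|z\|^d.$$
So (2.2) follows from (1.1) and (2.1). This also proves sufficiency in Cases (i)–(iii).

Conversely, assume Condition $\beta$ and apply Theorem 2.2 with $A=E_t$ and $B=E_{2t}^c$. As soon as $\beta_\Psi(t)<1/48$, we obtain
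$$(2t)^d\int_{E_{3t}^c}(\varrho(z)-\lambda)^2\,dz\le48\,\beta_\Psi(t).$$
The Cauchy–Schwarz inequality then gives
$$\int_{E_{6t}\setminus E_{3t}}|\varrho(z)-\lambda|\,dz\le\big(48\cdot6^d\,\beta_\Psi(t)\big)^{1/2}.$$
Summation over $t=2^j$ proves necessity in all three cases. □

### 5.5. Proof of Theorem 2.4

Both $\beta(A,B)$ and $\sigma$ are suprema over finite subsets, so we may assume that $\mathbb X=A\cup B$ is finite. Write $X_e=\Psi(\{e\})$ and $K_{ab}=K(a,b)$, and let $\mathcal I$ denote mutual information. The constants $c_3,c_4,\dots$ depend only on $\tau$.

We use the following operation twice. Independently for each site $e$, keep $X_e$ with probability $u_e$, and otherwise replace it by a fair coin toss. Expansion of the principal minors shows that the result is determinantal with kernel
$$D^{1/2}KD^{1/2}+\tfrac12(I-D),\qquad D=\operatorname{diag}(u_e). \tag{5.5}$$

*Upper bound.* We shall prove that
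$$\mathcal I(X_A;X_B)\le c_3\sigma^2. \tag{5.6}$$
The upper bound then follows from Pinsker's inequality. The proof reveals the sites in random order, in the spirit of the localization schemes of [3].

Let $\tilde X$ be determinantal with kernel $\tilde K=(K-\tau I/2)/(1-\tau)$. The spectrum of $\tilde K$ lies in $[\tau/2,1-\tau/2]$. For $S\subset\mathbb X$, let $K^S$ be the random kernel of $\tilde X$ on $\mathbb X\setminus S$, given $\tilde X_S$. By (4.1), for $e\notin S$,
$$K^{S\cup\{e\}}_{ab}=K^S_{ab}+\xi K^S_{ae}K^S_{eb}. \tag{5.7}$$
Here $\xi=-1/K^S_{ee}$ if $\tilde X_e=1$, and $\xi=1/(1-K^S_{ee})$ otherwise. Each step takes a Schur complement of $K^S$ or of $I-K^S$, so the spectrum stays in $[\tau/2,1-\tau/2]$. In particular $|\xi|\le2/\tau$. Also, $\xi$ has conditional mean zero.

Define
$$\Phi(S)=\mathbb E\sum_{a\in A\setminus S}\ \sum_{b\in B\setminus S}|K^S_{ab}|^4 .$$
We claim that
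$$\sum_{e\notin S}\big(\Phi(S\cup\{e\})-\Phi(S)\big)^+\le c_4\Phi(S). \tag{5.8}$$
The terms with $a=e$ or $b=e$ disappear when $e$ is added, which only decreases $\Phi$. In each remaining term, the part linear in $\xi$ has mean zero. By (5.7), the conditional expected increase of that term is therefore at most
$$c_5\big(|K^S_{ab}K^S_{ae}K^S_{eb}|^2+|K^S_{ae}K^S_{eb}|^4\big).$$
For $e\in A$, bound this by $2c_5|K^S_{ae}|^2(|K^S_{ab}|^4+|K^S_{eb}|^4)$. Every row and column of $K^S$ has Euclidean norm at most 1. Summing over $a,e,b$ and taking expectations thus gives at most $4c_5\Phi(S)$. The case $e\in B$ is symmetric, and (5.8) follows.

Let $U_e$ be independent uniform variables on $[0,1]$, independent of $\tilde X$. For $0\le s,t\le1-\tau$ put
$$S(s,t)=\{a\in A:U_a<s\}\cup\{b\in B:U_b<t\}.$$
Fix $s,t$, and for $0\le\theta\le1$ let $S_\theta=S(\theta s,\theta t)$. Put $\pi_e=s$ on $A$ and $\pi_e=t$ on $B$. Differentiating the product measure and using (5.8), we get
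$$\frac d{d\theta}\mathbb E\Phi(S_\theta)=\mathbb E\sum_{e\notin S_\theta}\frac{\pi_e}{1-\theta\pi_e}\big(\Phi(S_\theta\cup\{e\})-\Phi(S_\theta)\big)\le\frac{c_4}\tau\,\mathbb E\Phi(S_\theta).$$
Hence
$$\mathbb E\Phi(S(s,t))\le e^{c_4/\tau}\Phi(\emptyset)\le c_6\sigma^2. \tag{5.9}$$

By (5.5), $X$ arises from $\tilde X$ by keeping the sites in $S_*=S(1-\tau,1-\tau)$ and tossing coins elsewhere. The data processing inequality bounds $\mathcal I(X_A;X_B)$ by the average over $S_*$ of $\mathcal I(\tilde X_{A\cap S_*};\tilde X_{B\cap S_*})$. Apply the chain rule in both arguments, ordering the sites by their values $U_e$. This gives
$$\mathcal I(X_A;X_B)\le\int_0^{1-\tau}\!\!\int_0^{1-\tau}\sum_{a\in A,\,b\in B}\mathbb E\,\mathcal I\big(\tilde X_a;\tilde X_b\mid\tilde X_{S(s,t)\setminus\{a,b\}}\big)\,ds\,dt .$$

The mutual information of two binary variables is at most their $\chi^2$ divergence from independence, which equals their squared correlation. Given $\tilde X_S$, this is at most $16\tau^{-2}|K^S_{ab}|^4$. Furthermore, $S(s,t)\setminus\{a,b\}$ has the law of $S(s,t)$ conditioned to avoid $a$ and $b$, an event of probability at least $\tau^2$. So the integrand is at most $16\tau^{-4}\,\mathbb E\Phi(S(s,t))$, and (5.9) proves (5.6).

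*Lower bound.* Put $\sigma_0=1/(8c_3)$. If $\sigma>\sigma_0$, apply (5.5) with $u_e=\sigma_0/\sigma$ on $A$ and $u_e=1$ on $B$. This preserves the spectral bounds, changes $\sigma$ into $\sigma_0$, and does not increase $\beta(A,B)$. It is therefore enough to treat $0<\sigma\le\sigma_0$.

We need a standard sub-Gaussian estimate; compare [4]. Exponential tilting by $e^{\langle v,X\rangle}$ multiplies $K(I-K)^{-1}$ on both sides by $\operatorname{diag}(e^{v_e/2})$. It thus produces another Hermitian determinantal law. The covariance matrix of any such law has absolute row sums at most $1/2$, because $\sum_{b\ne a}|K_{ab}|^2\le K_{aa}(1-K_{aa})$. These covariance matrices are the Hessians of the log-Laplace transform. With $\bar X=X-\mathbb EX$, it follows that
$$\mathbb Ee^{\langle v,\bar X\rangle}\le e^{\|v\|^2/4}. \tag{5.10}$$

Let $w$ be the $A\times B$ matrix with entries $|K_{ab}|^2/\sigma$, and put $Y=\bar X_A^{\top}w\bar X_B$. Then $\|w\|_2=1$, $\mathbb E_\mu Y=-\sigma$ and $\mathbb E_\nu Y=0$. Let $\zeta$ be an independent standard Gaussian vector. Two applications of (5.10), followed by Jensen's inequality, give
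$$\mathbb E_\nu e^{\pm Y}\le\mathbb Ee^{\|w^\top\bar X_A\|^2/4}=\mathbb Ee^{\langle w\zeta,\bar X_A\rangle/\sqrt2}\le\mathbb Ee^{\|w\zeta\|^2/8}\le\mathbb Ee^{\zeta_1^2/8}=2/\sqrt3 .$$
Thus $\mathbb E_\nu e^{|Y|}\le3$.

Let $Y_M$ be the truncation of $Y$ to $[-M,M]$, and put $Y'=Y-Y_M$. Then
$$\mathbb E_\nu\big(Y'^2e^{|Y'|/2}\big)\le\varepsilon_M:=3\sup_{y>M}y^2e^{-y/2}.$$
Apply the entropy inequality $\mathbb E_\mu h\le\mathcal I(X_A;X_B)+\ln\mathbb E_\nu e^h$ to $h=-\theta Y'$, where $0<\theta\le1/2$. With (5.6), this yields
$$\mathbb E_\nu Y'-\mathbb E_\mu Y'\le c_3\sigma^2/\theta+\theta\varepsilon_M .$$
Take $\theta=4c_3\sigma$, and choose $M$, depending only on $\tau$, so that $16c_3\varepsilon_M\le1$. The right side is then at most $\sigma/2$. Hence
$$\sigma/2\le\mathbb E_\nu Y_M-\mathbb E_\mu Y_M\le2M\beta(A,B),$$
which proves the lower bound. □

## 6. PROOFS OF THE RESULTS OF SECTION 3

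### 6.1. Proof of Theorem 3.1

We use Case (i) of Theorem 3.2 in [8]. Under our assumptions on $k$ and $g^{(p-1)}$, it gives the asserted rate for every motion-invariant process with the following properties:

* the counts in bounded sets have moments of all orders;
* $\varrho$ is continuous, and the product densities of orders three and four are bounded;
* Condition $\beta$ holds with $\beta_\Psi(t)=O(t^{-q})$ for some $q>\max\{2d,\ d+2+(d+1)/p\}$.

The $j$th factorial moment density of $\Psi$ is an $\alpha$-determinant of the continuous kernel $K$; see [17]. It is therefore continuous and bounded by $j!\lambda^j$, which gives the first two properties. The third follows from (2.2), since
$$\int_{\|z\|>t}\|z\|^d|g(\|z\|)-1|\,dz\le d\omega_d\,t^{-q}\int_0^\infty r^{2d-1+q}|g(r)-1|\,dr .\qquad\square$$

### 6.2. Proof of Theorem 3.2

The kernel of $\Psi_f$ is unitarily equivalent to multiplication by $f$, so Theorem 2.4 applies when $\tau\le f\le1-\tau$. For $d=1$ and $n\ge t$, there are exactly $n-t+1$ pairs $a\le0$, $b\ge t$ with $b-a=n$. This proves (a). The same count in Theorems 2.1 and 2.2 proves the final assertion, for arbitrary $f$.

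For (b), put $u(t)=t^d\sum_{z\notin E_t}|\hat f(z)|^4$. The sets $E_s$ and $E_{s+t}^c$ have $\sigma^2\le(3s/t)^du(t)$. Since $d/2\le d-1$, Theorem 2.4 gives
$$\beta(E_s,E_{s+t}^c)\le c_2\,3^{d/2}\max\{1,s/t\}^{d-1}\sup_{r\ge t}u(r)^{1/2}.$$
So $u(t)\to0$ implies Condition $\beta$. Conversely, the sets $E_t$ and $E_{2t}^c$ have $\sigma^2\ge3^{-d}u(3t)$. By the lower bound in Theorem 2.4, Condition $\beta$ forces $u(t)\to0$. □
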